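\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the support recovery guarantee
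for multifrequency chirp waveforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radar that transmits a random sum of frequency-shifted chirps can locate $K$
point targets among $N$ delay bins from $M$ uniformly spaced sub-Nyquist
samples. Sugavanam and Ertin showed that LASSO finds the exact support when $K$
is at most of order $M/(\log N\log(N+M))$. Their argument combines the matrix
Bernstein and Hanson--Wright inequalities with a theorem of Cand\`es and Plan,
which in turn rests on the theory of random submatrices. In this paper we give
a short proof that uses none of these results. One estimate, obtained from
orthogonality and the Cauchy--Schwarz inequality, replaces the bounds on
coherence, column norms and spectral norm. A contraction mapping then
constructs the LASSO solution. The only concentration inequality we quote is
the classical one for Lipschitz functions of a Gaussian vector. The proof also
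shows that the target locations need not be random, and that on the order of
$K\log^3N$ tones suffice in place of a fixed fraction of $N$.
\end{abstract}

\begin{IEEEkeywords}
Compressive radar, chirp waveform, LASSO, support recovery, structured random
matrix, moment method.
\end{IEEEkeywords}

\section{Introduction}
Fine range resolution calls for a wideband pulse, and sampling the echo of such
a pulse at the Nyquist rate is costly. When the scene contains few reflectors,
far fewer samples should be enough. The sensor analyzed by \emph{Sugavanam and
Ertin} in \cite{SE} achieves this with a conventional receiver. It transmits a
sum of chirps with randomly chosen center frequencies, mixes the echo with one
reference chirp, and samples the result uniformly at a low rate. The main
result of their analysis, \cite[Theorem~1]{SE}, says that LASSO identifies the
occupied delay bins exactly from the noisy samples.

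Our contribution is a simpler proof of that theorem, in two steps. First, we
let a fixed set of columns of the measurement matrix act on vectors whose
entries are low-degree polynomials in the tone coefficients. A second-moment
computation shows that this action is nearly isometric, and iterating it bounds
a high moment of the Gram matrix minus the identity. Second, we write the
optimality conditions of LASSO as a fixed-point equation. Its solution is an
odd Lipschitz function of the target phases and the noise, so the interference
it causes in each bin concentrates around zero. Both steps are proved in full.

\subsection*{Notation and Preliminaries}
Indices start at $0$, logarithms are natural, and $j$ is the imaginary unit. We
write $\norm{\cdot}_1$ and $\norm{\cdot}_2$ for the usual vector norms,
$\norm{\cdot}_{op}$ for the spectral norm, and $^*$ for the adjoint. For an
index set $T$, the matrix $\bA_T$ keeps the columns of $\bA$ in $T$, and the
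vector $\vx_T$ keeps the entries of $\vx$ in $T$. For a complex number
$\zeta\ne0$ we put $\sgn\zeta=\zeta/\abs{\zeta}$. A variable $\zeta$ with the
complex Gaussian law $\mathcal{CN}(0,\sigma^2)$ satisfies
$\Pr(\abs{\zeta}\ge a)=e^{-a^2/\sigma^2}$ for $a\ge0$.

\subsection{Relation to other works}
\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & \cite[Theorem 1]{SE} & This paper\\ \hline
Sparsity $K$ & $\lesssim M/\log^2N$ & $\lesssim M/\log^2N$\\ \hline
Support & uniformly random & arbitrary\\ \hline
Tones $N_c$ & $\ge\nu N$ & $\gtrsim\min(K,\frac NM)\log^3N$\\ \hline
Amplitudes & $>8\sigma\sqrt{2\log N}$ & $\ge4\sigma\sqrt{\log N}$\\ \hline
Failure bound & $>4\pi(\log N)/N$ & $6/N$\\ \hline
\end{tabular}
\medskip
\caption{The two guarantees for the multifrequency chirp matrix.}
\label{tab:compare}
\end{table}

The proof in \cite{SE} follows the plan that \emph{Strohmer and Friedlander}
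used in \cite{SF} for another radar matrix. The spectral norm is bounded by the
matrix Bernstein inequality. The column norms and the mutual coherence are
bounded by the Hanson--Wright inequality. The columns are then normalized, and
the support recovery theorem of \emph{Cand\`es and Plan} \cite{CP} is applied.
That theorem relies on the estimates of \emph{Tropp} \cite{Tr} for random
submatrices, which use decoupling and the noncommutative Khintchine inequality.
\emph{Sugavanam et al.} in \cite{SBE} later extended the design and its
guarantees to several antennas. We know of no earlier simplification of the
original proof. Table~\ref{tab:compare} compares its conclusion with ours.

Fixed supports with random signs or phases have been treated for other
structured matrices. \emph{Rauhut} in \cite{Ra} considered partial circulant
and Toeplitz matrices, using a noncommutative Khintchine inequality for
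second-order chaos and a separate coherence bound. \emph{Dorsch and Rauhut} in
\cite{DR} considered LASSO for the matrix of \cite{SF}. Both results ask for at
least on the order of $K\log^3N$ measurements, one logarithm more than we can
afford here.

The method of our first step is closest to two recent papers. \emph{Bandeira et
al.} in \cite{BKNPW} bound the norm of a Gaussian matrix series by letting it
act on low-degree polynomials and splitting it into creation and annihilation
parts. Commuting these parts produces a sum with exchanged indices, as in
\eqref{eq:swap} below, and their Proposition~1.3 is the counterpart of our
Lemma~\ref{lem:chirp}(b). \emph{Heidary} in \cite{He} controls the Gram matrix
of a sparse embedding by a related operator model. There, as here, the large
values of a sparse coefficient matter only for variables already present in the
polynomial. We adapt these ideas to a two-sided bound for the chirp matrix,
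using only the orthogonal decomposition of \emph{Hoeffding} \cite{Ho}. No
result of these papers is assumed.

Our second step builds a candidate on the true support and checks its
optimality, as in \cite{CP,Wa}. The use of random phases in such a check
appears in \cite{Tr2}. For real data the candidate is explicit, because it has
the same signs as the signal. For complex data its phases move with the noise,
and the fixed-point equation accounts for this.

Section~\ref{sec:model} recalls the model and the statement to be proved.
Section~\ref{sec:results} states three lemmas and the recovery guarantee, and
Section~\ref{sec:proofs} proves them. Section~\ref{sec:conclusion} ends with an
open direction.

\section{Signal model and problem statement}\label{sec:model}
\subsection{Multi-frequency chirp model}
There are $N\ge3$ delay bins, $N$ available tones and $M\le N$ samples. The
ratio $p$ of the pulse duration to the delay interval is an integer coprime to
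$M$. Each tone is transmitted independently with probability $N_c/N$, where
$0<N_c\le N$. The coefficient $c_i$ of tone $i$ is $0$ if the tone is not
transmitted. Otherwise it is an independent uniform sign or, in a second
version of the model, an independent uniform point on the unit circle. In both
versions the variables $z_i=\sqrt{N/N_c}\,c_i$ are independent and satisfy
\begin{equation}\label{eq:z}
\E z_i=0,\qquad \E\abs{z_i}^2=1,\qquad \abs{z_i}\le\sqrt{N/N_c}.
\end{equation}
We use nothing else about them. With this normalization, the receiver output
derived in \cite[Section II-A]{SE} is
\begin{equation}\label{eq:model}
\vy=\bA\vx+\vw,\qquad \bA=\sum_{i=0}^{N-1}z_i\bB_i,
\end{equation}
where $\vw\sim\mathcal{CN}(0,\sigma^2\bI)$ with $\sigma>0$, and
$\bB_i\in\CC^{M\times N}$ has entries
\begin{equation}\label{eq:B}
B_i(k,m)=\frac{1}{\sqrt{MN}}
\exp\Big(2\pi j\Big(\frac{ipk}{M}-\frac{m(k+i)}{N}\Big)\Big).
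\end{equation}

\subsection{Target model}
The range profile $\vx\in\CC^N$ has a support $S$ of size $K\ge1$, and
$x_k=r_ks_k$ for $k\in S$. The magnitudes $r_k>0$ are arbitrary fixed numbers.
The phase factors $s_k$ are independent and uniform on the unit circle. The
phases, the noise and the tone coefficients are mutually independent. In
\cite{SE}, following \cite{SF}, the set $S$ is also drawn uniformly at random.
We treat every fixed $S$, which covers that model by conditioning.

\subsection{Problem statement}
The LASSO estimate is a minimizer over $\vx'\in\CC^N$ of
\begin{equation}\label{eq:lasso}
L(\vx')=\lambda\norm{\vx'}_1+\tfrac12\norm{\bA\vx'-\vy}_2^2,
\quad \lambda=2\sigma\sqrt{\log N}.
\end{equation}
We say that LASSO \emph{recovers the support} if the minimizer is unique and
its support is $S$.

Theorem~1 of \cite{SE} asserts that, for suitable constants $\alpha_1>0$ and
$\nu,\epsilon,\epsilon_1\in(0,1)$, the estimate has support $S$ with high
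probability when
\begin{equation}\label{eq:SE}
\begin{gathered}
K\le\frac{(1-\epsilon_1)\alpha_1M}{\log N\log(N+M)},\qquad N_c\ge\nu N,\\
\min_{k\in S}r_k>\frac{8\sigma\sqrt{2\log N}}{\sqrt{1-\epsilon}}.
\end{gathered}
\end{equation}
It also assumes $M\ge\log^3N$, $N_c\ge\frac49\log(N+M)$, and a lower bound on
$\log N$ in terms of $N_c/N$. The stated probability is
$\bar p_4(1-\bar p_1-\bar p_2-\bar p_3)$, where $\bar p_1,\bar p_2,\bar p_3$
are positive tail bounds and $\bar p_4<1-4\pi(\log N)/N$. It therefore suffices
to prove that \eqref{eq:SE} alone gives recovery with probability at least
$1-6/N$.

\section{Recovery guarantees}\label{sec:results}
We begin with the deterministic facts that we need about the chirps. Here
$\bB_{i,T}$ stands for $(\bB_i)_T$.

\begin{lemma}\label{lem:chirp}
Let $T$ be a set of $t\ge1$ delay bins.

(a) $\sum_i\bB_{i,T}^*\bB_{i,T}=\bI$, and
$\norm{\bB_{i,T}}_{op}^2\le\min(t/N,1/M)$ for every $i$.

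(b) For any $\vg_0,\dots,\vg_{N-1}\in\CC^T$, both
\[
\Big\lVert\sum_i\bB_{i,T}\vg_i\Big\rVert_2^2
\quad\text{and}\quad
\Big\lvert\sum_{i,l}(\bB_{i,T}\vg_l)^*\bB_{l,T}\vg_i\Big\rvert
\]
are at most $(2t/M)\sum_i\norm{\vg_i}_2^2$.
\end{lemma}

These facts yield our only estimate on the random matrix.

\begin{lemma}\label{lem:gram}
Let $T$ be a fixed set of $t\ge1$ delay bins, let $0<\delta\le1$, and let
$d\ge2$ be an even integer. If
\[
M\ge200\,\delta^{-2}dt,\qquad N_c\ge100\,\delta^{-2}d^2\min(t,N/M),
\]
then $\Pr(\norm{\bA_T^*\bA_T-\bI}_{op}>\delta)\le t\,2^{-d}$.
\end{lemma}

The next lemma shows that LASSO needs this estimate for at most $N$ sets.

\begin{lemma}\label{lem:lasso}
Let $\bA\in\CC^{M\times N}$ be any fixed matrix such that
\begin{equation}\label{eq:local}
\norm{\bA_T^*\bA_T-\bI}_{op}\le\delta:=\frac{1}{72\sqrt{\log N}}
\end{equation}
for every set $T=S\cup\{m\}$ with $0\le m<N$. If $r_k\ge2\lambda$ for all
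$k\in S$, then LASSO recovers the support with probability at least $1-5/N$
over the phases and the noise.
\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. In the model
of Section~\ref{sec:model}, suppose that
\begin{align}
&M\ge CK\log^2N,\label{eq:condM}\\
&N_c\ge C\min(K,N/M)\log^3N,\label{eq:condNc}\\
&\min_{k\in S}r_k\ge4\sigma\sqrt{\log N}.\label{eq:condr}
\end{align}
Then LASSO recovers the support with probability at least $1-6/N$.
\end{theorem}

\begin{corollary}[Theorem 1 of \cite{SE}]\label{cor:SE}
Fix any $\nu,\epsilon,\epsilon_1\in(0,1)$ and put $\alpha_1=\nu^2/(9C^2)$.
Under \eqref{eq:SE}, LASSO recovers the support with probability at least
$1-6/N$. The same holds with the absolute constant $\alpha_1=1/C$ as soon as
$N$ is large enough that $\nu^2N\ge C\log^4N$.
\end{corollary}

\subsection*{Discussion}
With enough tones and $d$ of order $\log N$, Lemma~\ref{lem:gram} gives a
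deviation of order $\sqrt{K\log N/M}$. At the sparsity level \eqref{eq:condM}
this is a small multiple of $1/\sqrt{\log N}$. That is the size to which the
correlations between an empty bin and the occupied bins must be held in
Euclidean norm. These correlations form part of one row of $\bA_T^*\bA_T-\bI$,
so no separate coherence bound is needed. The spectral norm of the whole matrix
$\bA$ enters \cite{SE} only to control a random set of columns, and here it
plays no part.

Under \eqref{eq:condM}, condition \eqref{eq:condNc} holds whenever
$N_c\ge\sqrt{CN}\log^2N$, so the fraction of tones transmitted may tend to
zero. The theorem also covers tones with uniform phases, which \cite{SE} uses
in its simulations. We have not tried to make the constant small; the proof
gives $C=10^8$. The restricted isometry bound in \cite[Theorem~2]{SE} is a
separate result, which we neither use nor reprove.

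\section{Proofs}\label{sec:proofs}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:chirp}]
(a) The $(m,n)$ entry of $\sum_i\bB_i^*\bB_i$ is
$(MN)^{-1}\sum_{k,i}e^{2\pi j(m-n)(k+i)/N}$. It equals $1$ if $m=n$, and
otherwise the sum over $i$ vanishes. Each column of $\bB_i$ has squared norm
$1/N$, which gives the bound $t/N$. Since $M\le N$, the rows of $\bB_i$ are
orthogonal. They have squared norm $1/M$, which gives the other bound.

(b) Define $\bV_m\in\CC^{M\times N}$ by $V_m(k,i)=B_i(k,m)$. The inner product
of its columns $i$ and $l$ is a multiple of $\sum_ke^{2\pi j(l-i)pk/M}$. This
vanishes for $0<\abs{i-l}<M$, because $p$ is coprime to $M$. Thus $\bV_m$
splits into $\lceil N/M\rceil$ blocks, each with orthogonal columns of squared
norm $1/N$, and
\[
\norm{\bV_m}_{op}^2\le\lceil N/M\rceil/N\le2/M.
\]
For $m\in T$ let $\vg^m=(g_i(m))_i\in\CC^N$. Regrouping terms gives
\begin{align*}
\sum_i\bB_{i,T}\vg_i&=\sum_{m\in T}\bV_m\vg^m,\\
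\sum_{i,l}(\bB_{i,T}\vg_l)^*\bB_{l,T}\vg_i
&=\sum_{m,n\in T}(\bV_m\overline{\vg^n})^*\,\bV_n\overline{\vg^m}.
\end{align*}
So both quantities are at most
$\frac2M(\sum_m\norm{\vg^m}_2)^2\le\frac{2t}M\sum_i\norm{\vg_i}_2^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gram}]
In this proof we write $\bB_i$ for $\bB_{i,T}$ and put $\theta=\delta/10$. The
hypotheses and Lemma~\ref{lem:chirp}(a) give
\begin{equation}\label{eq:theta}
2d\norm{\bB_i}_{op}^2\le\frac{2dt}{M}\le\theta^2,\qquad
d\sqrt{\frac{N}{N_c}}\norm{\bB_i}_{op}\le\theta.
\end{equation}
For vector-valued functions of $z_0,\dots,z_{N-1}$, let
$\ip{\vf}{\vg}=\E(\vf^*\vg)$ and $\norm{\vf}^2=\ip{\vf}{\vf}$. Let
$\mathcal P_d$ be the space of $\CC^T$-valued polynomials of total degree at
most $d$ in the $z_i$ and $\bar z_i$. We claim that
\begin{equation}\label{eq:claim}
\big\lvert\norm{\bA_T\vf}^2-1\big\rvert\le\delta/2
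\quad\text{if }\vf\in\mathcal P_d\text{ and }\norm{\vf}=1.
\end{equation}

\emph{The claim implies the lemma.} Put $\bG=\bA_T^*\bA_T-\bI$. By
\eqref{eq:claim}, the Hermitian form $\ip{\vg}{\bG\vf}$ has norm at most
$\delta/2$ on $\mathcal P_d$. The entries of $\bG$ have degree at most two. For
$\vf\in\mathcal P_{d-2}$ we may therefore take $\vg=\bG\vf$, and we get
$\norm{\bG\vf}\le(\delta/2)\norm{\vf}$. Apply this $d/2$ times, starting from a
standard basis vector $\mbf e_m$. Since $\bG$ is Hermitian,
\[
\E\norm{\bG}_{op}^d\le\sum_{m\in T}\norm{\bG^{d/2}\mbf e_m}^2
\le t(\delta/2)^d,
\]
and Markov's inequality gives the lemma.

\emph{Proof of the claim.} Let $P_i$ be averaging over $z_i$, and let
$Q_i=1-P_i$. By independence these are commuting orthogonal projections. They
also commute with constant matrices and with multiplication by functions of the
other variables. Expanding $\prod_i(P_i+Q_i)$ writes $\vf$ as the orthogonal
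sum of the functions
\[
\vf_J=\prod_{i\in J}Q_i\prod_{i\notin J}P_i\,\vf,
\qquad J\subseteq\{0,\dots,N-1\}.
\]
A monomial of $\vf$ involves at most $d$ variables, and $Q_i$ annihilates it
unless $z_i$ is one of them. Hence $\vf_J=0$ for $\abs J>d$, and
\begin{equation}\label{eq:degree}
\sum_i\norm{Q_i\vf}^2=\sum_J\abs J\,\norm{\vf_J}^2\le d.
\end{equation}
Split $\bA_T\vf=\sum_i\bB_iz_i\vf$ into three parts,
\begin{gather*}
\vf^+=\sum_i\bB_iz_iP_i\vf,\qquad
\vf^-=\sum_i\bB_iP_i(z_iQ_i\vf),\\
\vf^\circ=\sum_i\bB_iQ_i(z_iQ_i\vf).
\end{gather*}
We show that $\vf^-$ and $\vf^\circ$ are small and that $\norm{\vf^+}$ is close
to $1$.

The Cauchy--Schwarz inequality in the variable $z_i$ gives
$\norm{P_i(z_iQ_i\vf)}\le\norm{Q_i\vf}$. Apply Lemma~\ref{lem:chirp}(b)
pointwise and take expectations. By \eqref{eq:degree} and \eqref{eq:theta},
$\norm{\vf^-}^2\le2dt/M\le\theta^2$.

Next, $\vf^\circ=\sum_{\abs J\le d}\sum_{i\in J}\bB_iQ_i(z_i\vf_J)$. The inner
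sum is fixed by $Q_l$ for $l\in J$ and by $P_l$ for $l\notin J$, so the inner
sums are mutually orthogonal. Each has at most $d$ terms, and so has norm at
most $\theta\norm{\vf_J}$ by \eqref{eq:z} and \eqref{eq:theta}. Hence
$\norm{\vf^\circ}\le\theta$.

Finally, put $R_i=z_iP_i$, so that $\vf^+=\sum_i\bB_iR_i\vf$. Let
$\vg_i=R_i^*\vf=P_i(\bar z_i\vf)$. Since $\E z_i=0$, we have
$\vg_i=P_i(\bar z_iQ_i\vf)$, and so $\norm{\vg_i}\le\norm{Q_i\vf}$ as before.
The diagonal terms in the expansion of $\norm{\vf^+}^2$ are
\[
\norm{\bB_iR_i\vf}^2=\norm{\bB_iP_i\vf}^2
=\norm{\bB_i\vf}^2-\norm{\bB_iQ_i\vf}^2,
\]
and $\sum_i\norm{\bB_i\vf}^2=1$ by Lemma~\ref{lem:chirp}(a). For $i\ne l$, the
operators $R_i^*$ and $R_l$ act on different variables and commute. Therefore
\[
\ip{\bB_iR_i\vf}{\bB_lR_l\vf}=\ip{\bB_i\vf}{\bB_lR_lR_i^*\vf}
=\ip{\bB_i\vg_l}{\bB_l\vg_i}.
\]
Adding and subtracting the terms with $i=l$, we obtain
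\begin{align}
\norm{\vf^+}^2-1={}&\sum_{i,l}\ip{\bB_i\vg_l}{\bB_l\vg_i}\nonumber\\
&-\sum_i\big(\norm{\bB_i\vg_i}^2+\norm{\bB_iQ_i\vf}^2\big).\label{eq:swap}
\end{align}
By Lemma~\ref{lem:chirp}(b) and \eqref{eq:degree}, the first sum has modulus at
most $2dt/M$. The second is at most $2d\max_i\norm{\bB_i}_{op}^2$. By
\eqref{eq:theta}, $\norm{\vf^+}^2$ is within $2\theta^2$ of $1$, and hence so
is $\norm{\vf^+}$.

Altogether, $\norm{\bA_T\vf}$ is within $2\theta+2\theta^2\le0.22\,\delta$ of
$1$. As $0.22\cdot2.22<1/2$, this proves \eqref{eq:claim}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lasso}]
Dividing $\vx$ and $\vw$ by $\lambda$, we may assume that $\lambda=1$,
$\sigma^2=1/(4\log N)$ and $r_k\ge2$. Put $\bH=\bA^*\bA-\bI$. By
\eqref{eq:local}, the matrix $\bA_S$ and every column of $\bA$ have squared
spectral norm at most $9/8$. Also, for every $m$ and every $\vh$ supported in
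$S$,
\begin{equation}\label{eq:H}
\norm{(\bH\vh)_{S\cup\{m\}}}_2\le\delta\norm{\vh}_2.
\end{equation}

\emph{The candidate.} We look for a minimizer $\vx+\vh$ with $\vh$ supported in
$S$. Write
\[
\vu=\bA^*\vw-\bH\vh.
\]
The optimality conditions suggest the equation $h_k=u_k-\sgn(x_k+u_k)$ on $S$.
We solve a Lipschitz version of it. Let
$\Pi(\zeta)=\zeta/\max(1,\abs\zeta)$ be the projection onto the unit disc,
which is odd and $1$-Lipschitz, and consider
\begin{equation}\label{eq:fixed}
h_k=u_k-\Pi(2s_k+2u_k/r_k),\qquad k\in S.
\end{equation}
The right side is $2$-Lipschitz in each of $u_k$ and $s_k$. By \eqref{eq:H} it
is a contraction in $\vh$, with constant $2\delta$. So \eqref{eq:fixed} has a
unique solution $\vh=\vh(\vs,\vw)$. Uniqueness gives
$\vh(-\vs,-\vw)=-\vh(\vs,\vw)$. Subtracting the equations for two inputs gives
\begin{equation}\label{eq:lip}
(\tfrac12-\delta)\norm{\vh-\vh'}_2
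\le\norm{\vs-\vs'}_2+\sqrt{9/8}\,\norm{\vw-\vw'}_2.
\end{equation}

\emph{The vector $\vu$ is small.} We generate $(\vs,\vw)$ from a standard
Gaussian vector $\boldsymbol\xi\in\mathbb R^{K+2M}$. For $k\in S$ take
$s_k=e^{2\pi j\Phi(\xi_k)}$, where $\Phi$ is the normal distribution function.
The other $2M$ coordinates, multiplied by $\sigma/\sqrt2\le1/\sqrt8$, are the
real and imaginary parts of $\vw$. The map $2\pi\Phi$ is
$\sqrt{2\pi}$-Lipschitz. By \eqref{eq:lip} and $\delta\le1/72$, the Lipschitz
constant of $\vh$ as a function of $\boldsymbol\xi$ is at most
\[
\frac{\sqrt{2\pi}+3/8}{1/2-1/72}<6.
\]
Moreover $\E\vh=0$, because $\vh$ is odd in $(\vs,\vw)$, whose law is
symmetric. By \eqref{eq:H}, the real and imaginary parts of $(\bH\vh)_m$ are
thus centered and $6\delta$-Lipschitz. By Gaussian concentration
(Lemma~\ref{lem:gauss}), each has modulus at least $1/6$ with probability at
most
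\[
2\exp\Big(-\frac{1}{72(6\delta)^2}\Big)=2N^{-2}.
\]
The variable $(\bA^*\vw)_m$ is complex Gaussian with variance at most
$9/(32\log N)$. Its modulus is at least $3/4$ with probability at most
$N^{-2}$. Since $3/4+\sqrt2/6<1$, a union bound shows that with probability at
least $1-5/N$,
\begin{equation}\label{eq:good}
\abs{u_m}<1\quad\text{for all }m.
\end{equation}

\emph{Optimality.} Assume \eqref{eq:good}. Put $\hat\vx=\vx+\vh$ and
$\vv=\bA^*(\vy-\bA\hat\vx)=\vu-\vh$. For $m\notin S$ we have
$\abs{v_m}=\abs{u_m}<1$. For $k\in S$ we have
$\abs{x_k+u_k}>r_k-1\ge r_k/2\ge1$, so \eqref{eq:fixed} gives
\[
v_k=\sgn(x_k+u_k),\qquad \hat x_k=(\abs{x_k+u_k}-1)v_k\ne0.
\]
Thus $\hat\vx$ has support $S$ and $\vv^*\hat\vx=\norm{\hat\vx}_1$. Expanding
the square in \eqref{eq:lasso} now gives, for every $\vx'$,
\begin{align*}
L(\vx')-L(\hat\vx)={}&\tfrac12\norm{\bA(\vx'-\hat\vx)}_2^2\\
&+\sum_m\big(\abs{x'_m}-\operatorname{Re}(\bar v_mx'_m)\big).
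\end{align*}
Every term on the right is nonnegative. If they all vanish, then $\vx'$ is
supported in $S$ and $\bA(\vx'-\hat\vx)=0$. Since $\bA_S$ is injective by
\eqref{eq:local}, this forces $\vx'=\hat\vx$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take $\delta$ from \eqref{eq:local} and an even integer
$d\in[5\log N,7\log N]$, so that $2^{-d}\le N^{-3}$. Each set $S\cup\{m\}$ has
$t\le\min(2K,N)$ elements. With $C=10^8>100\cdot72^2\cdot7^2\cdot2$, conditions
\eqref{eq:condM} and \eqref{eq:condNc} imply the hypotheses of
Lemma~\ref{lem:gram}. There are at most $N$ such sets, so \eqref{eq:local}
holds for all of them with probability at least $1-1/N$. Condition
\eqref{eq:condr} says that $r_k\ge2\lambda$. Applying Lemma~\ref{lem:lasso}
conditionally on $\bA$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:SE}]
Conditions \eqref{eq:SE} give \eqref{eq:condr} and $K\le\alpha_1M/\log^2N$.
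Both choices of $\alpha_1$ are at most $1/C$, so \eqref{eq:condM} holds.
Bounding a minimum by a geometric mean,
\[
C\min(K,N/M)\log^3N\le C\sqrt{\alpha_1N}\log^2N.
\]
For $\alpha_1=\nu^2/(9C^2)$ the right side is at most $\nu N$, because
$\log^2N\le3\sqrt N$. For $\alpha_1=1/C$ it is at most $\nu N$ when
$\nu^2N\ge C\log^4N$. In either case \eqref{eq:condNc} holds, and
Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
We have derived the support recovery guarantee of \cite{SE}, under weaker
hypotheses, from one estimate on fixed sets of at most $K+1$ columns. The
waveform enters only through Lemma~\ref{lem:chirp}, so the proof applies to any
sensor of the form \eqref{eq:model} with the same properties.

The sparsity level is still of order $M/\log^2N$. Reaching $M/\log N$ along
these lines would require a bound on the individual rows of
$\bA_T^*\bA_T-\bI$ that is sharper than our bound on its spectral norm. We
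leave this for future work.

\appendix[A Useful Lemma]
The following inequality is due to Tsirelson, Ibragimov and Sudakov; see
\cite[Theorem~5.6]{BLM}.

\begin{lemma}[Gaussian concentration]\label{lem:gauss}
Let $\boldsymbol\xi$ be a standard Gaussian vector in $\mathbb R^n$, and let
$F:\mathbb R^n\to\mathbb R$ be $\ell$-Lipschitz for the Euclidean norm. Then,
for every $a>0$,
\[
\Pr\big(\abs{F(\boldsymbol\xi)-\E F(\boldsymbol\xi)}\ge a\big)
\le2e^{-a^2/(2\ell^2)}.
\]
\end{lemma}

\begin{thebibliography}{99}
\bibitem{SE} N.~Sugavanam and E.~Ertin, ``Recovery guarantees for
multifrequency chirp waveforms in compressed radar sensing,''
arXiv:1508.07969, 2015.

\bibitem{SF} T.~Strohmer and B.~Friedlander, ``Analysis of sparse MIMO radar,''
arXiv:1203.2690, 2012.

\bibitem{CP} E.~J. Cand\`es and Y.~Plan, ``Near-ideal model selection by
$\ell_1$ minimization,'' \emph{Ann. Statist.}, vol.~37, no.~5A,
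pp.~2145--2177, 2009.

\bibitem{Tr} J.~A. Tropp, ``Norms of random submatrices and sparse
approximation,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~346,
pp.~1271--1274, 2008.

\bibitem{SBE} N.~Sugavanam, S.~Baskar, and E.~Ertin, ``High resolution radar
sensing with compressive illumination,'' arXiv:2106.11490, 2021.

\bibitem{Ra} H.~Rauhut, ``Circulant and Toeplitz matrices in compressed
sensing,'' arXiv:0902.4394, 2009.

\bibitem{DR} D.~Dorsch and H.~Rauhut, ``Refined analysis of sparse MIMO
radar,'' arXiv:1509.03625, 2015.

\bibitem{BKNPW} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and
R.~Wang, ``Matrix concentration and equivalent operators on Fock spaces,''
arXiv:2610.01982, 2026.

\bibitem{He} D.~Heidary, ``SparseStack is an optimal oblivious subspace
embedding,'' arXiv:2609.02978, 2026.

\bibitem{Ho} W.~Hoeffding, ``A class of statistics with asymptotically normal
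distribution,'' \emph{Ann. Math. Statist.}, vol.~19, no.~3, pp.~293--325, 1948.

\bibitem{Wa} M.~J. Wainwright, ``Sharp thresholds for high-dimensional and
noisy sparsity recovery using $\ell_1$-constrained quadratic programming
(Lasso),'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~5, pp.~2183--2202,
2009.

\bibitem{Tr2} J.~A. Tropp, ``On the conditioning of random subdictionaries,''
\emph{Appl. Comput. Harmon. Anal.}, vol.~25, pp.~1--24, 2008.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration
Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press,
2013.
\end{thebibliography}

\end{document}
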